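# Anti-Correlated Noise in General Optimizers: Random Reshuffling Accelerates Only SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** When training examples are drawn without replacement, the gradient noise adds up to zero over each epoch. For stochastic gradient descent (SGD), this cancellation suppresses weight fluctuations in flat directions and lowers the squared error after $T$ steps from order $1/T$ to order $1/T^2$. We determine which other optimizers share this benefit. We consider all Lipschitz update rules that forget old gradients exponentially fast, a class that contains Adam, RMSProp, ADOPT, gradient clipping and Muon. Our main result is that such a rule can beat the rate $1/T$ on all regular convex problems only if it is SGD with a constant preconditioner, up to a telescoping term. For batches of at least two examples, every other rule fails on typical data sets. If the data are shuffled only once, convergence alone already forces the rule to be SGD. We also calculate the autocorrelation of the updates and the weight variance for general optimizers. Finally, we characterize the adaptive step sizes that are compatible with unbiased updates under reshuffling. None of them depends on gradient magnitudes alone, but suitable ones can be built from third moments.

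*Keywords*: Random Reshuffling, Adaptive Optimizers, Anti-Correlated Noise, Lower Bounds

## 1. Introduction

Neural networks are usually trained in epochs: the data set is shuffled and cut into batches, and each batch is used once. At fixed weights, the gradient noise of an epoch then adds up to zero. Kühn and Rosenow [1] traced the consequences for SGD with momentum. The noise has a V-shaped negative autocorrelation, and the weight variance in flat directions lies far below its value for independent batches. The same cancellation explains a well-known fact in optimization. On strongly convex problems, random reshuffling lowers the squared error of SGD from order $1/T$ to order $1/T^2$ [3–5].

Much of present training uses Adam [7], Muon [8], sign-based methods [9] or gradient clipping. These optimizers pass the gradients through a nonlinear map, usually one with memory. The noise in their input still sums to zero, but the noise in their output need not. This raises the question of which optimizers keep the benefit of epochs, and whether an adaptive one can be designed to keep it.

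In this work, we answer the question for all Lipschitz update rules that forget old gradients exponentially fast. Within this class, acceleration by reshuffling singles out SGD.

### Our contributions

- We calculate the autocorrelation of the updates of a general optimizer. The V-shape of [1] persists, but it cancels only the part of the update noise that is additive over examples (Theorem 4.1).

- We prove that every optimizer that is not equivalent to SGD has a residual drift or a residual diffusion at some minimum. A drift prevents convergence. Without drift, diffusion forces an error of order at least $1/T$, even if the learning rate decay is tuned to the horizon (Theorems 4.2–4.4).

- We show that the known repair of Adam, delaying its preconditioner, fails under reshuffling for all hyperparameters. For finite memory, we find a necessary and sufficient condition for a repair to exist, and we construct one (Theorem 4.5).

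- We extend the variance–curvature relation of [1] to smooth nonlinear optimizers and losses. The suppression of the variance stops at a second crossover (Theorem 4.6). For scale-invariant rules, we bound the residual diffusion from below in terms of the memory length (Theorem 5.1).

## 2. Background

We consider weights $\theta\in\mathbb R^d$ and a loss $L(\theta)=\frac1N\sum_{n=1}^N l_n(\theta)$. The batch size is $S$, and $M=N/S$ is an integer. Each epoch uses a new, independent, uniformly random permutation of the examples. With $\mathcal B_t$ the batch of step $t$, the weights follow

$$
g_t=\frac1S\sum_{n\in\mathcal B_t}\nabla l_n(\theta_{t-1}),\qquad 
\theta_t=\theta_{t-1}-\eta\,\Phi(g_t,g_{t-1},\dots),
\tag{1}
$$

where $g_t=0$ for $t\le0$. The learning rate $\eta$ takes a deterministic value $\eta_e$ in epoch $e$. We call $\Phi$ the *optimizer*. Its argument is a history $y=(y_0,y_1,\dots)$, in which $y_j$ is $j$ steps old.

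**Assumption 1: Forgetting.** For every $R$ there are $\kappa>0$ and $\rho\in(0,1)$ such that
$$\|\Phi(y)-\Phi(y')\|\le\kappa\sum_{j\ge0}\rho^j\|y_j-y_j'\|$$
for all histories whose entries have norm at most $R$.

This holds for every locally Lipschitz rule built from finite windows and exponential moving averages. It covers momentum, clipping, RMSProp, Adam and ADOPT with their usual stabilizing constants, as well as Muon with finitely many Newton–Schulz steps. We omit Adam's bias correction, which is an exponentially decaying transient.

**Assumption 2: Regular gradients.** The gradients $\nabla l_n$ are bounded and Lipschitz.

We say that $\Phi$ is *equivalent to SGD* on a closed ball $B$ around the origin if there are a matrix $A$ and a bounded continuous function $\chi$ such that

$$
\Phi(y)=Ay_0+\chi(y_0,y_1,\dots)-\chi(y_1,y_2,\dots)
\tag{2}
$$

for all histories in $B$. Continuity refers to the product topology. If no ball is named, (2) is required on every ball. The last two terms telescope, so that at constant $\eta$ the shifted weights $\theta_t+\eta\chi(g_t,g_{t-1},\dots)$ take the steps $-\eta Ag_t$.

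For example, heavy-ball momentum satisfies (2) with $A=(1-\beta)^{-1}$ and $\chi=-\beta\Phi/(1-\beta)$. Since (2) implies $\Phi(x,x,\dots)=Ax$, none of the nonlinear optimizers listed above is equivalent to SGD.

To describe the noise, we freeze the weights and put $x_n=\nabla l_n(\theta)$. Let $Y_t$ be the value of $\Phi$ when the batch means of the $x_n$ are supplied over a two-sided infinite sequence of epochs. The *drift*, the *autocorrelation* and the *diffusion matrix* are

$$
b=\frac1M\sum_{t=1}^M\mathbb E Y_t,\qquad
\Gamma(h)=\frac1M\sum_{t=1}^M\operatorname{cov}(Y_t,Y_{t+h}),\qquad
D=\sum_{h\in\mathbb Z}\Gamma(h).
$$

Equivalently, $D$ is the limit of $T^{-1}\operatorname{cov}(Y_1+\dots+Y_T)$.

If instead all examples are drawn independently from a distribution $\mu$, we denote the three quantities by $f(\mu)$, $\Gamma_{\rm wr}(h)$ and $D_{\rm wr}$. Let $f'(x)$ and $f''(x)$ be the first two derivatives of $\epsilon\mapsto f(\mu+\epsilon(\delta_x-\mu))$ at $\epsilon=0$. We split $D_{\rm wr}$ into an *additive* and a *residual* part,

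$$
D_{\rm add}=\frac1S\int f'f'^{\top}d\mu,\qquad D_{\rm res}=D_{\rm wr}-D_{\rm add}.
$$

## 3. Related Work

### 3.1 Reshuffling and weight fluctuations

The autocorrelation of reshuffled gradient noise was calculated by Domingo-Enrich [2] and by Kühn and Rosenow [1]. The latter identified the curvature below which it reduces the weight variance. Ying et al. [6] showed that the stationary squared error of reshuffled SGD is $O(\eta^2)$ instead of order $\eta$. Accelerated rates were proved in [3–5]. These results concern updates that are linear in the gradients.

### 3.2 Adaptive optimizers

Reddi et al. [10] showed that Adam need not converge, and Dereich and Jentzen [12] identified its limit points under independent sampling as zeros of a modified vector field. Zhang et al. [11] proved that reshuffled Adam with large $\beta_2$ reaches a neighborhood of the critical points.

AdaShift [13] and ADOPT [14] remove the bias under independent sampling by computing the preconditioner from earlier gradients only. The authors of [14] note a counterexample without replacement for $\beta_1=\beta_2=0$. Theorem 4.5 extends this observation to every nonconstant gain that depends only on gradient magnitudes.

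Cattaneo and Shigida [15] study the implicit bias of Adam without replacement. Sweeney [16] finds that optimizer memory makes the data order a first-order source of noise. To our knowledge, no earlier work classifies the optimizers for which the noise of an epoch cancels, or excludes acceleration for all the others.

### 3.3 Methods

Theorem 4.1 uses Hoeffding's projection [17]. That permuting a sample removes the additive part of a serial statistic is familiar from rank tests [18]. We also use Gordin's martingale decomposition [19], the periodic orbit argument of Livšic [20], and averaging as in stochastic approximation [21]. Condition (5) below is a form of Neyman orthogonality [22].

## 4. Theory

Assumptions 1 and 2 are in force throughout this section.

### 4.1 Autocorrelation of the updates

Consider the sum of the updates over one epoch. One part of it is a sum of contributions of single examples, and this part is the same in every epoch. The remainder depends on which examples meet in a batch or in the memory of the optimizer. A new shuffle randomizes these encounters about as much as independent sampling does.

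**Theorem 4.1.** *Let $\mu$ be the empirical distribution of $x_1,\dots,x_N$. Then*

$$
\Gamma(h)=\Gamma_{\rm wr}(h)-\frac{(M-|h|)_+}{M^2}D_{\rm add}+\varepsilon(h),\qquad \sum_h\|\varepsilon(h)\|=O(M^{-1}).
\tag{3}
$$

*Moreover,*

$$
D=D_{\rm res}+O(M^{-1}),\qquad b=f(\mu)-\frac1{2N}\int f''d\mu+O(M^{-2}).
\tag{4}
$$

*The constants depend only on $\Phi$, $S$ and a bound on the $\|x_n\|$. The result also holds for every bounded measurable $\Phi$ that uses a finite window of gradients, with no bound on the $x_n$.*

The calculation is given in Appendix A. For plain SGD we have $D_{\rm add}=D_{\rm wr}$, and (3) is the formula of [1, 2] to leading order.

### 4.2 Which optimizers are accelerated

We first determine when the residual diffusion vanishes.

**Theorem 4.2.** *Let the support of $\mu$ be a closed ball $B$ around the origin. Then $D_{\rm res}$ is positive semidefinite. It vanishes if and only if, for all histories in $B$,*
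$$\Phi(y)=\varphi(y_0)+\chi(y_0,y_1,\dots)-\chi(y_1,y_2,\dots)$$
*with continuous $\varphi$ and $\chi$, where $\varphi$ is affine if $S\ge2$.*

The proof is in Appendix B. Next we pass from frozen weights to the actual dynamics (1). For a minimizer $\theta_*$, write
$$\operatorname{err}(K)=\mathbb E\|\theta_{KM}-\theta_*\|^2$$
for the error after $K$ epochs. We call a schedule *standard* if $\eta_e$ is non-increasing, tends to zero and has an infinite sum.

**Theorem 4.3.** *Let $b$ and $D$ be evaluated at $\theta_*$, and let $\theta_0$ be arbitrary.*

*(a) If $b\ne0$, then $\operatorname{err}(K)$ does not tend to zero for any standard schedule.*

*(b) If $b=0$ and $D\neq0$, there are $c,\bar\eta>0$, depending only on the optimizer and the losses, such that*
$$\operatorname{err}(K)\ge c/K$$
*for every $K$ and every schedule that ends with a stage $\bar\eta\ge\eta_{s_0+1}\ge\dots\ge\eta_K\ge0$ whose sum is at least one.*

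The proof is in Appendix C. In (b), the schedule may depend on $K$ and is arbitrary before its last stage. Every standard schedule qualifies once $K$ is large.

We call a problem *regular* if, in addition to Assumption 2, $L$ is convex and is strongly convex near its minimizer. We can now state our main result.

**Theorem 4.4.** *Fix an optimizer $\Phi$ and a batch size $S$.*

*(a) If $\Phi$ is equivalent to SGD with $A$ symmetric and positive definite, then on every regular problem some standard schedule achieves $\operatorname{err}(K)=O(K^{-2})$.*

*(b) If $\Phi$ is not equivalent to SGD, there is a regular problem on which no starting point and no standard schedule achieve $\operatorname{err}(K)=o(K^{-1})$.*

*(c) For $S\ge2$ this failure is typical. Let $\mu$ have mean zero, and let its support be a ball on which $\Phi$ is not equivalent to SGD. Consider any sequence of regular problems whose example gradients at the minimizer are uniformly bounded, with empirical distributions converging weakly to $\mu$. Then the conclusion of (b) holds for all but finitely many of these problems.*

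*(d) Suppose that the data are shuffled once and the order is then reused. If $\Phi$ is not equivalent to SGD, there is a regular problem on which no starting point and no standard schedule achieve $\operatorname{err}(K)\to0$.*

Part (a) follows from the usual argument for incremental gradient methods and is included for comparison. All parts are proved in Appendix D.

The obstruction goes beyond the known bias of Adam. If $\Phi$ is odd and the example gradients come in pairs $\pm x$, then $b=0$ by symmetry. For $S\ge2$, Theorem 4.2 still gives $D_{\rm res}\ne0$ whenever $x\mapsto\Phi(x,x,\dots)$ is not affine on $B$.

### 4.3 Removing the drift

An adaptive optimizer cannot be accelerated in general, but one may still ask that it have no drift at the minimum. In this subsection $d=1$, which also covers each coordinate of a coordinatewise method.

Let $p$ be a scalar function that satisfies Assumption 1. Let $P(\nu)=\mathbb E_\nu\, p$ be its mean when the batch gradients are independent with a compactly supported law $\nu$. We say that $\Phi$ has *gain* $P$ if $\mathbb E_\nu\Phi=P(\nu)\int x\,d\nu$ for all such $\nu$. AdaShift and ADOPT have this property, with $p$ a stabilized inverse root mean square of earlier gradients.

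We call $\Phi$ *drift-free* if there is an $M_0$ such that $b=0$ for all $S$, all $M\ge M_0$ and all data with $\sum_nx_n=0$. Delaying the preconditioner does not ensure this, because earlier gradients are anti-correlated with the current one.

**Theorem 4.5.** *(a) If a drift-free optimizer has gain $P$, then*

$$
\sum_{j}\mathbb E_\nu\big[y_j\,p(y)\big]=0\quad\text{for every compactly supported }\nu\text{ of mean zero.}
\tag{5}
$$

*(b) If $p$ depends only on the magnitudes $|y_j|$ and satisfies (5), then $P$ is constant.*

*(c) Conversely, let $p$ use a window of $r$ gradients and satisfy (5). Then some optimizer with a window of $r+2$ gradients has gain $P$ and is drift-free with $M_0=r+2$.*

The proof is in Appendix E. Together with Theorem 4.3(a), the first two parts show that AdaShift and ADOPT fail to converge on some regular problem, for every fixed choice of hyperparameters.

Part (c) does allow adaptive gains. Let $m_k=\int x^kd\nu$. The left side of (5) is the derivative of $P$ along $(1+\epsilon x)\nu$, and the corresponding derivative of $m_k$ is $m_{k+1}$. Hence
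$$P=\psi(m_2^2-2m_1m_3)$$
satisfies (5) for every polynomial $\psi$. At a minimum with noise variance $\sigma^2$, this gain equals $\psi(\sigma^4)$. It can therefore approximate $1/\sigma$ on any compact range of positive noise levels. The optimizer in (c) knows neither $N$ nor the epoch boundaries, yet its drift at the minimum is exactly zero.

### 4.4 Variance in the late phase of training

For the weight variance we need one further assumption.

**Assumption 3: Smoothness.** The losses $l_n$ have bounded third derivatives. The optimizer is twice continuously differentiable, with $\|\partial_j\partial_k\Phi\|\le\kappa\rho^{\max(j,k)}$ on bounded histories.

Adam with the denominator $\sqrt{v+\epsilon^2}$ is an example. Let $\theta^\circ$ be a zero of the drift $b(\theta)$, put $J=\nabla b(\theta^\circ)$, and evaluate $Y_t$ at $\theta^\circ$. For a small constant learning rate, define
$$z_t=(1-\eta J)z_{t-1}-\eta Y_t,\qquad z_0=0 .$$

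**Theorem 4.6.** *Let Assumption 3 hold and let $\theta_0=\theta^\circ$. For every $\tau>0$, uniformly in $M$,*
$$\mathbb E\max_{t\le\tau/\eta}\|\theta_t-\theta^\circ-z_t\|=O(\eta^{2/3}).$$
*If $u$ is a unit vector with $u^\top J=au^\top$ and $a>0$, then the limiting variance of $u^\top z_t$, averaged over an epoch, is*

$$
\sigma_\theta^2=\frac{\eta}{2a}\Big[u^\top D_{\rm res}u+s(\eta aM)\,u^\top D_{\rm add}u+O(\eta+M^{-1})\Big],
\tag{6}
$$

*where $s(x)=1-2(e^{-x}-1+x)/x^2$.*

The calculation is in Appendix F. The error $\eta^{2/3}$ is small compared with the fluctuation scale $\eta^{1/2}$. For heavy-ball momentum, a Hessian eigenvalue $\lambda$ gives $a=\lambda/(1-\beta)$, and $D_{\rm res}=0$. Since $s(x)\approx x/3$ for small $x$, we recover the two regimes of [1], separated by $a_{\rm cross}=3/(\eta M)$.

In general, define the *leak* $\ell=u^\top D_{\rm res}u/u^\top D_{\rm wr}u$. A positive leak produces a third regime.

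| Relaxation rate | Variance relative to sampling with replacement |
|---|---|
| $a\gg a_{\rm cross}$ | $1$ |
| $\ell a_{\rm cross}\ll a\ll a_{\rm cross}$ | $a/a_{\rm cross}$ |
| $a\ll\ell a_{\rm cross}$ | $\ell$ |

*Table 1: The regimes of equation (6) for small $\eta$ and large $M$.*

## 5. Examples

We evaluate the residual diffusion for centered Gaussian example gradients. For bounded rules with a finite window, Theorem 4.1 and the law of large numbers show that these values are the limits of $D$ for large sampled data sets.

### 5.1 Sign descent

Let $\Phi(y)=\operatorname{sign}(y_0)$, and let $R$ be the correlation matrix of the gradient coordinates. Two batches that share one example have cross-correlation matrix $R/S$. The arcsine law for Gaussian signs therefore gives, entry by entry,

$$
D_{\rm wr}=\frac2\pi\arcsin R,\qquad D_{\rm add}=\frac{2S}\pi\arcsin\frac RS .
$$

In one dimension the leak is $1/3$ for $S=2$, and it tends to $1-2/\pi\approx0.36$ for large batches. Reshuffling thus lowers the diffusion of sign descent by a factor of about three, whereas it removes that of SGD entirely.

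### 5.2 The cost of scale invariance

A longer memory can make the leak small, but only at a limited rate.

**Theorem 5.1.** *Let $d=1$, and normalize the Gaussian examples so that batch gradients have unit variance. Let $\Phi$ be bounded and measurable, use a window of $w$ gradients, and satisfy $\Phi(cy)=\Phi(y)$ for all $c>0$. Let $\gamma=\mathbb E[\Phi(y)\sum_{j<w}y_j]$ be its linear response to a shift of the mean gradient. Then*

$$
D_{\rm res}\ge\frac{1-S^{-2}}{4w+2}\,\gamma^2 .
$$

The proof is in Appendix G. Here $\gamma^2$ is the diffusion that SGD with the same response has under sampling with replacement.

For orientation, a formal first-order expansion of RMSProp gives $\ell\approx(1-\beta_2)/4$, which is the size of this bound for $w=1/(1-\beta_2)$. We do not rely on that expansion. It suggests that at $\beta_2=0.999$ the leak is small, and that the third regime of Table 1 is reached only in very flat directions.

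## 6. Discussion

The optimizers in Theorem 4.4 forget old gradients, have fixed hyperparameters and do not see the epoch boundaries. An adaptive method that is to be accelerated has to leave this class. The simplest way is to hold the preconditioner fixed during each epoch, which restores the exact cancellation at the minimum. Methods that never forget, such as AMSGrad [10], and methods with $\beta_2\to1$ during training also lie outside it.

Our lower bounds concern the last iterate, and we have not treated iterate averaging. Equations (3), (4) and (6) are informative when an epoch is long compared with the memory of the optimizer. Theorem 4.3 holds for every epoch length.

Kühn and Rosenow proposed that the suppressed diffusion contributes to the higher test accuracy they observed without replacement. If so, this gain should shrink for optimizers with a large leak. We have not run experiments, and this prediction remains to be tested.

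### Conclusion

Reshuffling cancels the part of the update noise that is additive over examples. Among optimizers that forget their past, only those equivalent to SGD are left with neither drift nor diffusion at every minimum. The remaining optimizers cannot beat the rate $1/T$ on all regular problems, and their residual diffusion limits the reduction of the weight variance in flat directions.

## Appendix A. Calculation of the Autocorrelation

We call the $S$ positions of a batch its *slots*. In this appendix, $\mathbb E$ refers to reshuffling and $\mathbb E_0$ to independent sampling. We write $\mathbb E_{ij}$ for independent sampling with slots $i$ and $j$ forced to carry the same example, and $i\sim j$ if the two slots lie in the same epoch.

### A.1 Collision expansion

If $F$ depends on $n$ slots and $|F|\le1$, then

$$
\mathbb EF=\mathbb E_0F-\frac1N\sum_{i<j,\ i\sim j}(\mathbb E_{ij}F-\mathbb E_0F)+O(n^4/N^2).
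\tag{A.1}
$$

This is trivial for $n^2>N$. Otherwise, let $Z$ count the pairs $i<j$ with $i\sim j$ that carry the same example. On the $n$ slots, reshuffling is independent sampling conditioned on $Z=0$.

We have $|\mathbf 1_{Z=0}-1+Z|\le\binom Z2$, and two distinct pairs collide together with probability $N^{-2}$. Hence
$$\mathbb E_0[F\mathbf 1_{Z=0}]=\mathbb E_0F-\frac1N\sum_{i<j,\ i\sim j}\mathbb E_{ij}F+O(n^4/N^2).$$
Dividing by the same expression for $F=1$, which is at least $1/2$, gives (A.1).

By setting old gradients to zero one at a time, we write $\Phi=\sum_{r\ge0}\Phi_r$. Here $\Phi_r$ depends on the last $r$ batches and is $O(\rho^r)$. For a bounded rule with a finite window, a single term suffices. Only this decomposition is used below.

### A.2 Drift

The contribution of $\Phi_r$ to $f(\mu+\epsilon(\delta_x-\mu))$ is a polynomial in $\epsilon$ of size $O(\rho^r(1+2|\epsilon|)^{rS})$. The series is therefore analytic near $\epsilon=0$. Differentiating the product measure term by term gives

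$$
f'(x)=\sum_i\big(\mathbb E_0[\Phi\mid\text{slot }i=x]-f\big),\qquad
\frac12\int f''d\mu=\sum_{i<j}(\mathbb E_{ij}\Phi-\mathbb E_0\Phi).
\tag{A.2}
$$

The window of $\Phi_r$ lies within one epoch for all but a fraction at most $r/M$ of the steps. Applying (A.1), averaging over an epoch and summing over $r$ proves the formula for $b$ in (4).

### A.3 Covariances

Let $h\ge0$. Let $F$ be $\Phi_r$ at step $t$, let $G$ be $\Phi_{r'}$ at step $t+h$, and put $w=r+r'$. We compare their covariance with the contribution of the pair $(r,r')$ to the two main terms of (3).

If the windows overlap, (A.1) shows that the difference is $O(\rho^ww^4/M)$. This happens for at most $w$ values of $h$.

If the windows are disjoint, we apply (A.1) to $FG^\top$, to $F$ and to $G$. The collisions inside each window cancel, leaving

$$
\operatorname{cov}(F,G)=-\frac1N\sum_{i\sim j}\int F_iG_j^\top d\mu+O(\rho^ww^4/M^2).
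\tag{A.3}
$$

Here $i$ runs over the slots of $F$ and $j$ over those of $G$. We have written $F_i(x)=\mathbb E_0[F\mid\text{slot }i=x]-\mathbb E_0F$, and likewise $G_j$.

The fraction of steps $t$ for which $i\sim j$ is $(1-h/M)_++O(w/M)$. By (A.2), the sum of the $F_i$ over all $i$ and $r$ is $f'$. Also, $N^{-1}\int f'f'^\top d\mu=D_{\rm add}/M$. The average of (A.3) over $t$ therefore equals the contribution of $(r,r')$ to the V-shaped term, up to $O(\rho^ww^4/M^2)$.

For $h\ge M+w$, the windows share no epoch and all terms vanish. The total error is thus $\sum_{r,r'}O(\rho^ww^5/M)=O(1/M)$. Negative lags follow by transposition, which proves (3). Since $\sum_h(M-|h|)_+=M^2$, the formula for $D$ follows.

Before averaging over $t$, the same estimates give, uniformly in $M$,

$$
\sup_t\sum_h\|\operatorname{cov}(Y_t,Y_{t+h})\|=O(1),\qquad \mathbb EY_t-b=O(1/M).
\tag{A.4}
$$

The sequence $\mathbb EY_t-b$ has period $M$ and mean zero, so its partial sums are $O(1)$.

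## Appendix B. Vanishing of the Residual Diffusion

We prove Theorem 4.2. All examples are independent with law $\mu$. For a history $y$ in $B$, define
$$\psi(y)=\sum_{k\ge1}\big(\mathbb E[Y_{t+k}\mid\text{history }y\text{ at step }t]-f\big).$$
By Assumption 1, the terms are continuous and $O(\rho^k)$, so $\psi$ is continuous. Let $\psi_t$ be its value at step $t$. Then
$$\xi_t=Y_t-f+\psi_t-\psi_{t-1}$$
is a stationary martingale difference sequence, and $D_{\rm wr}=\operatorname{cov}(\xi_t)$.

Let $X_1,\dots,X_S$ be the examples of step $t$. By (A.2),
$$\mathbb E[\xi_t\mid X_i]=\sum_{k\ge0}\big(\mathbb E[Y_{t+k}\mid X_i]-f\big)=\frac{f'(X_i)}S.$$
The sum of these terms over $i$ is the orthogonal projection of $\xi_t$ onto the additive functions of the $X_i$, and its covariance is $D_{\rm add}$. Hence

$$
D_{\rm res}=\operatorname{cov}\Big(\xi_t-\frac1S\sum_if'(X_i)\Big)\succeq0 .
$$

Suppose that this vanishes, and put $\varphi=f+f'$. By continuity and full support, $f+\xi_t=\frac1S\sum_i\varphi(X_i)$ for all $X_i\in B$ and all past histories in $B$.

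The left side depends on the current batch only through its mean. Taking all $X_i$ equal gives the required representation with $\chi=-\psi$. It also gives
$$\varphi\Big(\frac1S\sum_iX_i\Big)=\frac1S\sum_i\varphi(X_i).$$
For $S\ge2$, take $X_1=x+v$, $X_2=x-v$ and all other $X_i=x$. Then $2\varphi(x)=\varphi(x+v)+\varphi(x-v)$, so the continuous function $\varphi$ is affine.

Conversely, if the representation holds, then $f(\nu)=\int\varphi\,d\nu$ for every distribution $\nu$ on $B$. Both $D_{\rm add}$ and $D_{\rm wr}$ then equal $\operatorname{cov}_\mu(\varphi)/S$. ∎

## Appendix C. Lower Bound on the Error

We prove Theorem 4.3. Constants $C$ may depend on the optimizer and the losses, including $M$, but not on the schedule. We write $\|\cdot\|_2$ for the root mean square norm.

Let $\delta_e=\theta_{eM}-\theta_*$. Let $U_e$ be the sum over epoch $e$ of the updates $Y_t$ frozen at $\theta_*$. We form them with the actual permutations for $e\ge1$ and with independent auxiliary permutations for $e\le0$. Then

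$$
\delta_e=\delta_{e-1}-\eta_e(U_e+r_e),\qquad
\|r_e\|\le C\Big(\|\delta_{e-1}\|+\sum_{i=0}^{e-1}\rho^i\eta_{e-i}+\rho^e\Big).
\tag{C.1}
$$

Indeed, the updates are bounded. A gradient from epoch $e-i\ge1$ therefore differs from its frozen value by at most $C(\|\delta_{e-1}\|+\eta_{e-i}+\dots+\eta_e)$, and it enters $\Phi$ with weight at most $\kappa\rho^i$. Gradients from before epoch 1 contribute $O(\rho^e)$. Thus (C.1) holds for any initial history that obeys the gradient bound.

### C.1 Nonzero drift

Suppose that $\|\delta_e\|_2\to0$ for a standard schedule. Then $\|r_e\|_2\to0$. For each large $s$, choose $K$ with $\sum_{s<e\le K}\eta_e\in[1,2]$. Since $\mathbb EU_e=Mb$, summing (C.1) and taking expectations gives
$$M\|b\|\le\|\delta_s\|_2+\|\delta_K\|_2+2\sup_{e>s}\|r_e\|_2 .$$
The right side tends to zero, so $b=0$. This proves (a).

### C.2 Nonzero diffusion

Since (C.1) allows any initial history, we may assume $s_0=0$. This only decreases $K$. Put $\eta_e=0$ for $e>K$.

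Let $\mathcal F_e$ contain all randomness up to epoch $e$, including the auxiliary permutations. Because $b=0$, the variable $\psi_e=\sum_{k\ge1}\mathbb E[U_{e+k}\mid\mathcal F_e]$ is bounded. We have
$$U_e=\xi_e+\psi_{e-1}-\psi_e$$
with stationary martingale differences $\xi_e$, and $v:=\|\xi_e\|_2=(M\operatorname{Tr}D)^{1/2}>0$.

*Choice of a final window.* Fix $c_0\in(0,1/2]$ and an integer $n$, both to be chosen below, and let $(2n+1)\bar\eta\le c_0/2$. Let $s_1$ be the least index with $\sum_{e>s_1}\eta_e\le c_0$. Among $s_1,s_1+n,s_1+2n,\dots$, let $s$ be the first index with $\eta_{s+n+1}\ge\eta_{s+1}/2$.

The learning rate halves over each skipped block, so the skipped rates sum to at most $2n\bar\eta$. With $q^2=\sum_{e>s}\eta_e^2$, we obtain

$$
\frac{c_0}2\le\sum_{e>s}\eta_e\le c_0,\qquad s\ge\frac1{2\bar\eta},\qquad
\eta_{s+1}\le\frac{2q}{\sqrt n},\qquad \frac{c_0^2}{4K}\le q^2\le\bar\eta .
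\tag{C.2}
$$

*The remainder.* Let $\mathcal R=\sum_{e>s}\eta_e\|r_e\|_2$. By (C.1), the Cauchy–Schwarz inequality and Young's convolution inequality,
$$\mathcal R\le Cc_0\max_{s\le e\le K}\|\delta_e\|_2+C(q+\bar\eta+\rho^s)\,q .$$
By (C.2), the last term is at most $\epsilon q$, where $\epsilon\to0$ as $\bar\eta\to0$.

Since the schedule is non-increasing, summation by parts gives
$$\Big\|\sum_{i>e}\eta_i(\psi_{i-1}-\psi_i)\Big\|\le C\eta_{e+1}.$$
Hence $\|\sum_{i>e}\eta_iU_i\|_2\le Cq$ for $e\ge s$. Summing (C.1) backwards from $K$ yields $\|\delta_e\|_2\le\|\delta_K\|_2+Cq+\mathcal R$. For small $c_0$ we conclude that

$$
\mathcal R\le\|\delta_K\|_2+(Cc_0+2\epsilon)\,q .
\tag{C.3}
$$

*The martingale.* The sum $Z=\sum_{e>s}\eta_e\xi_e$ is orthogonal to $\delta_s$ and has norm $vq$. By (C.1)–(C.3),

$$
vq\le\|\delta_s-Z\|_2\le\|\delta_K\|_2+C\eta_{s+1}+\mathcal R
\le2\|\delta_K\|_2+\Big(\frac C{\sqrt n}+Cc_0+2\epsilon\Big)q .
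$$

Choose $c_0$ small, then $n$ large, and then $\bar\eta$ small, so that the bracket is at most $v/2$. It follows that
$$\operatorname{err}(K)\ge\frac{v^2q^2}{16}\ge\frac{c_0^2\,M\operatorname{Tr}D}{64K}.$$
This proves (b). ∎

## Appendix D. Proof of the Classification

### D.1 Part (a)

Take $\eta_e=\gamma/(e+e_0)$ with $\gamma\ge1$. Let $\chi_e$ be the value of $\chi$ at the end of epoch $e$, and put $\zeta_e=\delta_e+\eta_{e+1}\chi_e$. Each example is used once per epoch, and $\eta_e-\eta_{e+1}\le\eta_e^2$. Thus (2) gives
$$\zeta_e=\zeta_{e-1}-\eta_eMA\nabla L(\theta_*+\zeta_{e-1})+O(\eta_e^2).$$

We use the norm $|\zeta|^2=\zeta^\top A^{-1}\zeta$. On the set $|\zeta|\le|\delta_0|+1$, regularity gives $\zeta^\top\nabla L(\theta_*+\zeta)\ge\lambda|\zeta|^2$ for some $\lambda>0$. For small $\eta_e$ and $\zeta_{e-1}$ in this set, therefore,
$$|\zeta_e|\le(1-c\eta_e)|\zeta_{e-1}|+C\eta_e^2,$$
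with $c,C>0$ independent of $\gamma$ and $e_0$.

Choose $\gamma\ge2/c$ and then $e_0$ large. The iterates remain in the set, and induction gives $|\zeta_e|=O(1/e)$.

### D.2 Parts (b) and (c)

Any vectors $x_n$ with zero sum are the example gradients at the minimizer of the regular problem

$$
l_n(\theta)=\sqrt{1+\|\theta\|^2}+x_n^\top\theta .
\tag{D.1}
$$

By Theorem 4.3, it suffices to show that $(b,D)\ne(0,0)$.

Let $\mu$ have mean zero, and let its support be a ball $B$ on which $\Phi$ is not equivalent to SGD. Consider uniformly bounded zero-sum data sets whose empirical distributions converge to $\mu$. Centered independent samples provide such a sequence. Necessarily $N\to\infty$.

The quantities $f$, $D_{\rm wr}$ and $D_{\rm add}$ are uniformly convergent series of integrals of continuous functions against product measures. They are therefore weakly continuous in the distribution. Theorem 4.1 gives $b\to f(\mu)$ and $D\to D_{\rm res}(\mu)$.

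If $D_{\rm res}(\mu)\ne0$, we are done. Otherwise Theorem 4.2 applies. For $S\ge2$ it gives $\varphi(x)=Ax+\varphi(0)$, and $\varphi(0)\ne0$ because $\Phi$ is not equivalent to SGD on $B$. Then $b\to\varphi(0)\neq0$. This proves (c), and it proves (b) for $S\ge2$.

For $S=1$, the drift of data in $B$ equals $\frac1N\sum_n\varphi(x_n)$. Suppose that it vanished for all zero-sum data. Then $\varphi$ would be odd, with $\varphi(x)+\varphi(x')=\varphi(x+x')$ whenever all three points lie in $B$. By continuity $\varphi$ would be linear, which is excluded.

### D.3 Part (d)

Suppose that convergence is possible on every regular problem. Each order of the data has positive probability, so the iterates converge for each order.

For a finite word $w$ of gradients, let $\bar w$ be its mean and $|w|$ its length. Let $\operatorname{Per}(w)$ be the sum of $\Phi$ over one period of the periodic input $\dots www\dots$. Apply the argument of Appendix C.1 to (D.1), with a fixed order and $S$ equal examples in each batch. It shows that $\operatorname{Per}(w)=0$ whenever $\bar w=0$.

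Put $\varphi(x)=\Phi(x,x,\dots)$. For any two words, Assumption 1 gives
$$\operatorname{Per}(w^nv^n)=n\operatorname{Per}(w)+n\operatorname{Per}(v)+O(1).$$
Let $v$ consist of $|w|$ copies of $-\bar w$. Then $\operatorname{Per}(w)=-|w|\varphi(-\bar w)$. Words of length one show that $\varphi$ is odd, so $\operatorname{Per}(w)=|w|\varphi(\bar w)$.

Now let $w$ consist of $n$ copies of $x$ followed by $n$ copies of $x'$. Letting $n\to\infty$ gives $\varphi(x)+\varphi(x')=2\varphi((x+x')/2)$. Hence $\varphi(x)=Ax$, and all periodic sums of $\Psi(y)=\Phi(y)-Ay_0$ vanish.

Padding a word with zeros shows that $\Psi$ sums to zero over all times along any input with finitely many nonzero entries. Define
$$\chi(y)=-\sum_{k\ge1}\Psi(\underbrace{0,\dots,0}_{k},y_0,y_1,\dots).$$
This function is bounded and continuous on each ball. If $y$ has finitely many nonzero entries, $\chi(y)$ equals the sum of $\Psi$ over all times up to the present. Thus (2) holds for these histories, and by continuity for all bounded histories. ∎

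## Appendix E. Drift-Free Gains

### E.1 Necessity

Take $S=1$ and zero-sum data with empirical distribution $\nu$. Then $f(\nu)=0$ and $f''(x)=2xP'(x)$, where
$$P'(x)=\sum_j\big(\mathbb E_\nu[p\mid y_j=x]-P(\nu)\big).$$
Repeating every example many times sends $N\to\infty$ at fixed $\nu$. By (4),
$$Nb\to-\int xP'(x)\,d\nu=-\sum_j\mathbb E_\nu[y_jp].$$
This proves (5) for empirical distributions of mean zero. These are weakly dense, and the terms of the series are uniformly $O(\rho^j)$, so (a) follows.

For (b), let $\omega$ be a finitely supported distribution on $(0,\infty)$, and form $P'$ at $\omega$. Give the magnitude $x$ a random sign with mean $\epsilon P'(x)/x$, where $\epsilon>0$ is small. Since $\int P'd\omega=0$, the resulting law has mean zero. The left side of (5) equals $\epsilon\int P'^2d\omega$.

Hence $P'=0$ on the support of $\omega$. It follows that $P$ is constant in the interior of every simplex of such distributions. By weak continuity, $P$ is constant.

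### E.2 Construction

We may symmetrize $p$, since this changes neither $P$ nor (5). Label its arguments $y_1,\dots,y_r$ and put $q=(y_1+\dots+y_r)\,p$.

*Factorization.* Fix a finite set that contains points of both signs, and consider the signed measures on it with vanishing first moment. By (5), the homogeneous polynomial $\nu\mapsto\int q\,d\nu^{\otimes r}$ vanishes on the open cone of strictly positive such measures. It therefore vanishes identically. By polarization, $\int q\,d\nu_1\cdots d\nu_r=0$ for all finitely supported signed measures $\nu_i$ with vanishing first moments.

Let $T_i$ act on the variable $y_i$ by
$$T_iF=F-y_i\big(F|_{y_i=1}-F|_{y_i=0}\big).$$
The choice $\nu_i=\delta_{y_i}-y_i(\delta_1-\delta_0)$ gives $T_1\cdots T_rq=0$. Hence
$$q=\sum_i(1-T_i)T_1\cdots T_{i-1}q=\sum_iy_iq_i,$$
where $q_i$ is locally Lipschitz and does not depend on $y_i$. Let $\tilde p$ be the sum of the symmetrizations of the $q_i$. For exchangeable variables,

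$$
\mathbb Eq=\mathbb E[y_1\tilde p(y_2,\dots,y_r)].
\tag{E.1}
$$

*Sums over an epoch.* Consider zero-sum data with $M\ge r+2$. The batch gradients of an epoch are exchangeable and sum to zero, and different epochs are independent and identically distributed.

Let $X_a(p)$ be the expectation of $y_0p$ when $a$ arguments of $p$ are distinct other batches from the epoch of $y_0$, and the remaining $r-a$ are distinct batches from the preceding epoch. Then $X_0(p)=0$. The zero sum and (E.1) give

$$
(M-r)X_r(p)=-\mathbb Eq=-X_{r-1}(\tilde p).
\tag{E.2}
$$

For $1\le j\le r+1$, define the update rule
$$[p]_j=y_0\,p(y_1,\dots,\widehat{y_j},\dots,y_{r+1}),$$
where the hat marks an omitted argument. As the step runs through an epoch, the number of arguments of $p$ from the current epoch takes the values $0,\dots,j-1$, then $j-1,\dots,r$, and then the value $r$ another $M-r-2$ times. The expected sum of $[p]_j$ over an epoch is therefore
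$$\sum_{a=0}^rX_a(p)+X_{j-1}(p)+(M-r-2)X_r(p).$$

In particular, the expected sum of $[p]_{a+1}-[p]_1$ is $X_a(p)$. By (E.2), that of $[p]_{r+1}$ is $\sum_{a<r}X_a(p)-X_{r-1}(\tilde p)$. The same counting applies to $\tilde p$, with $r-1$ in place of $r$. Consequently,

$$
\Phi=[p]_{r+1}-\sum_{a=1}^{r-1}\big([p]_{a+1}-[p]_1\big)+\big([\tilde p]_r-[\tilde p]_1\big)
$$

has zero drift. Under independent sampling each difference has mean zero, so $\Phi$ has gain $P$. ∎

## Appendix F. Variance Calculation

### F.1 Linearization

Constants may depend on $\tau$ and on the bounds in Assumptions 1–3, but not on $M$ or $\eta$. Let $Y_t(\theta)$ be the update frozen at $\theta$, and put $J_t=\nabla Y_t(\theta^\circ)$.

By Assumption 3, changing the examples that are more than $r$ steps old changes $J_t$ by $O((r+1)\rho^r)$. Hence (A.4) applies to $J_t$ as well as to $Y_t$. A sum of $J_t-J$ over $n$ consecutive steps therefore has root mean square $O(\sqrt n)$.

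For $t\le\tau/\eta$, the process $z_t$ is bounded and has increments $O(\eta)$. Moreover, $\|z_t\|_2=O(\sqrt\eta)$. This follows from (A.4) for the fluctuating part, and from summation by parts for the mean.

The actual update at step $t$ is $Y_t(\theta_{t-1})+O(\eta+\rho^t)$. For $\Delta_t=\theta_t-\theta^\circ-z_t$, we thus have
$$\Delta_t-\Delta_{t-1}=-\eta(J_t-J)z_{t-1}+\eta\,O\big(\|\Delta_{t-1}\|+\|z_{t-1}\|^2+\eta+\rho^t\big).$$
Gronwall's inequality gives
$$\mathbb E\max_t\|\Delta_t\|\le C\,\mathbb E\max_t\Big\|\eta\sum_{i\le t}(J_i-J)z_{i-1}\Big\|+O(\eta).$$

Cut time into blocks of length $n$, and replace $z$ on each block by its initial value. This replacement and the last incomplete block cost $O(\eta n)$. There are $O(1/(\eta n))$ complete blocks. By the Cauchy–Schwarz inequality, each contributes $O(\eta\sqrt{n\eta})$ in expected norm. The total is $O(\eta n+\sqrt{\eta/n})$, which is $O(\eta^{2/3})$ for $n=\lceil\eta^{-1/3}\rceil$.

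### F.2 Limiting variance

Solving the recursion for $u^\top z_t$ and averaging over an epoch gives
$$\sigma_\theta^2=\frac{\eta^2}{1-(1-\eta a)^2}\sum_h(1-\eta a)^{|h|}\,u^\top\Gamma(h)u .$$
The prefactor is $\frac\eta{2a}(1+O(\eta))$. We insert (3). Since $\Gamma_{\rm wr}$ decays exponentially, it contributes $u^\top D_{\rm wr}u+O(\eta)$ to the sum.

For the V-shaped term, put $x=\eta aM$. Comparison with an integral gives
$$\sum_h(1-\eta a)^{|h|}\frac{(M-|h|)_+}{M^2}=2\int_0^1e^{-xt}(1-t)\,dt+O(\eta+M^{-1}).$$
The integral term equals $1-s(x)$, which proves (6). ∎

## Appendix G. Scale-Invariant Rules

We prove Theorem 5.1. Let the batch gradients $g_j$ be independent and standard normal, and put $Z_T=\sum_{t=1}^T(Y_t-f)$. By (A.2), $D_{\rm res}$ is the limit of $T^{-1}$ times the squared distance of $Z_T$ from the additive functions of the examples. Define

$$
Q_T=\sum_j(g_j^3-3g_j)+\sum_{0<|j-k|<w}g_j(g_k^2-1),
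$$

where the indices run over the $T+w-1$ steps that enter $Z_T$. The terms are orthogonal Hermite polynomials of degree three, so $\mathbb EQ_T^2\le(T+w)(4w+2)$.

Only terms that lie inside the window of $Y_t$ are correlated with $Y_t$. Their sum is $(\sum_jy_j)(\|y\|^2-w-2)$, where $y\in\mathbb R^w$ is that window. The function $\Phi(y)\sum_jy_j$ is homogeneous of degree one, and $\mathbb E\|y\|^3=(w+1)\mathbb E\|y\|$. Since the length and direction of $y$ are independent,
$$\mathbb E[Y_tQ_T]=\gamma\big((w+1)-(w+2)\big)=-\gamma.$$
By the Cauchy–Schwarz inequality, the component of $Z_T$ of Hermite degree three has squared norm at least
$$\frac{T^2\gamma^2}{(T+w)(4w+2)}.$$

The projection onto additive functions of the examples preserves the Hermite degree. It annihilates every Hermite product that involves two different batches. It retains a fraction $S\cdot S^{-3}=S^{-2}$ of the squared norm of each $g_j^3-3g_j$, and these projections are orthogonal for different $j$. At least a fraction $1-S^{-2}$ of the degree-three component is therefore not additive. Dividing by $T$ and letting $T\to\infty$ completes the proof. ∎
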